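# Sparsifying S'MoRE: How Many Activated Experts Emulate Dense Routing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Mixture of Residual Experts (S'MoRE) routes each token through a depth-$L$ tree of low-rank experts, using either dense or sparse gates. We ask how many experts a sparse tree must activate to reproduce the dense output within error $\varepsilon$. We fix a token, assume an ideal router, and take the worst case over pool sizes and widths, with inter-layer weights of norm at most one and sibling outputs within unit distance of their mean. For nonnegative gates that sum to one, we prove matching bounds. With ReLU, the answer is $(\Theta(L/\varepsilon^2))^L$. With any non-affine $C^2$ activation whose first two derivatives are bounded, such as GELU or SiLU, it is $\Theta(\varepsilon^{-(2L+4)/3})$ for fixed $L$. For $L\ge2$, this improves on the exponent $L+1$ of nested Monte Carlo sampling. For ReLU and fixed $L$, the exponent $2L$ persists under arbitrary real gates, unless a parent may activate the same expert twice with opposite signs. With that one change, standard multilevel sampling needs only $\varepsilon^{-2}$ activations up to logarithmic factors.

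## 1 Introduction

Mixture-of-Experts (MoE) adapters increase the capacity of a fine-tuned large language model (LLM) while activating few parameters per token. S'MoRE (Zeng et al., 2025) arranges low-rank experts in $L$ layers and lets a top-down router connect them into a tree. Its *structural flexibility*, the number of distinct outputs that different trees can produce, far exceeds that of a flat mixture.

S'MoRE comes with two kinds of gates. A dense gate activates every child of every node, so $s$ experts per layer yield $s^L$ leaves. A sparse gate keeps a few children per node. In a flat mixture, sparsity loses little. By Maurey's lemma (Pisier, 1981), any convex combination of unit vectors is within $\varepsilon$ of a combination of $O(\varepsilon^{-2})$ of them, however large the pool is.

Does sparsity remain this cheap once experts are arranged in a tree? Counting outputs does not settle the question, since many distinct outputs may all miss the dense one. There are two competing effects: 1. the router can choose each subtree separately and reweight its gates, so errors in different branches might cancel; 2. a nonlinearity can turn an error of either sign into a bias of one sign, which averaging does not remove.

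**Proposed work.** We determine the outcome in the worst case, for an ideal router and the normalized models of §3. Table 1 summarizes the results. The lower bounds hold for every tree of the stated type, including irregular trees chosen with full knowledge of the parameters. For softmax gates and small $\varepsilon$, they even hold for the number of *distinct* experts used, so caching repeated subtrees does not help.

**Table 1.** Activated experts needed for error $\varepsilon$. The first row is uniform in $L$, and the others are for fixed $L$.

| Gates | Activation | Activated experts | Result |
|---|---|---|---|
| Softmax | ReLU | $(\Theta(L/\varepsilon^2))^L$ | Theorem 4.1 |
| Softmax | Order $p\in(1,2]$ | $\Theta(\varepsilon^{-2-2(L-1)/(2p-1)})$ | Theorem 4.2 |
| Softmax | GELU, SiLU, tanh | $\Theta(\varepsilon^{-(2L+4)/3})$ | Theorem 4.2 |
| Real, siblings distinct | ReLU | $\Theta(\varepsilon^{-2L})$ | Theorem 4.3 |
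| Real, repeats allowed | Lipschitz | $O(\varepsilon^{-2}\log^{2L-2}(1/\varepsilon))$ | Proposition 4.4 |

## 2 Related Work

**Expressivity of MoE.** Zeng et al. (2025) count the outputs of routing trees. Boix-Adsera and Rigollet (2025) separate flat mixtures of different granularity. Neither work compares sparse and dense routing over one fixed hierarchy of experts.

**Nested sampling.** A dense S'MoRE computes a repeatedly nested expectation. With $L$ expectations, independent sampling uses $O(\varepsilon^{-2L})$ samples for Lipschitz nonlinearities and $O(\varepsilon^{-(L+1)})$ for smooth ones (Rainforth et al., 2018). E and Wojtowytsch (2020) iterate Maurey's lemma to approximate deep ReLU networks by trees. The upper bound of Theorem 4.1 follows that idea. These works bound the error of particular constructions. We show that no softmax tree can improve the Lipschitz exponent, and that the smooth exponent can be improved.

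**Multilevel Monte Carlo.** Signed telescoping sums (Giles, 2008) estimate nested expectations at nearly the cost of a single expectation (Syed and Wang, 2023; Sun et al., 2026; Şen et al., 2026). Proposition 4.4 is this known method written as a routing tree. Theorem 4.3 identifies the feature of the method that cannot be dropped.

**Discrepancy.** Discrepancy methods improve on Maurey's rate when error is measured in $\ell_q$ with $q>2$ (Reis and Rothvoss, 2022). The proof of Theorem 4.2 uses this one-layer effect, through repeated halving with the Gram–Schmidt walk (Bansal et al., 2018; Harshaw et al., 2024). It distributes its budget down the tree in the manner of path sampling (Barron and Klusowski, 2018). To our knowledge, the resulting depth-$L$ exponent and all three lower bounds are new.

## 3 Preliminaries

**S'MoRE formulation.** For $0\le\ell<L$, the pool $\mathcal R_\ell$ contains $s_\ell$ experts. Fix a nonzero token $x$ and write $b_\ell^n=B_\ell^nA_\ell^nx\in\mathbb R^{d_{\ell+1}}$. Rank-one experts can realize any choice of these vectors.

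A *routing tree* has its root at level $L$. The children $\mathcal N(u)$ of a node $u$ lie one level below it. A node $v$ at level $\ell<L$ carries an expert $n(v)\in\mathcal R_\ell$ and a gate $\alpha_v\in\mathbb R$. Propagation follows

$$x_u=\sum_{v\in\mathcal N(u)}\alpha_v\,y_v,\qquad y_v=\sigma\big(b_\ell^{n(v)}+W_\ell\,x_v\big),\tag{1}$$

where $\sigma$ acts coordinatewise and $x_v=0$ at level 0. The output is $x_{\rm root}$, taken before the final projection. The *size* of the tree is its number of non-root nodes, that is, the number of expert activations. Norms are Euclidean or spectral unless marked otherwise.

**Gating types.** We call a routing tree

- *softmax* if, at every node above level 0, the children's gates are nonnegative and sum to one;
- *simple* if siblings carry distinct experts, as in the original S'MoRE;
- *coherent* if siblings carrying the same expert never have gates of opposite signs.

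Every softmax tree and every simple tree is coherent. A *dense* tree is a simple softmax tree in which every node above level 0 has the entire next pool as children. Its gates may depend on the whole ancestor path and may be zero.

**Emulation cost.** An *instance* consists of the parameters and a dense tree. We denote the dense gates by $\pi_v$ and the dense embeddings by $\bar x_u,\bar y_v$. The instance is *normalized* if

$$\|W_\ell\|\le1\ \text{ for all }\ell,\qquad \|\bar y_v-\bar x_u\|\le1\ \text{ whenever }v\in\mathcal N(u)\text{ and }\pi_v>0.$$

A routing tree over the same parameters has *error* $\|x_{\rm root}-\bar x_{\rm root}\|$. Let $N_{\rm soft}(\varepsilon)$ be the least $N$ such that every normalized depth-$L$ instance admits a softmax tree of size at most $N$ and error at most $\varepsilon$. Define $N_{\rm coh}$ and $N_{\rm any}$ likewise for coherent and unrestricted trees. Then $N_{\rm any}\le N_{\rm coh}\le N_{\rm soft}$.

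*Remark.* Pools and widths are unrestricted, and they must grow as $\varepsilon\to0$ in any hard instance. Indeed, Carathéodory's theorem gives exact emulation with fanouts $\min\{s_\ell,d_{\ell+1}+1\}$.

## 4 Emulating Dense Routing

All proofs are in Appendix A.

### 4.1 Softmax Gates with ReLU

**Theorem 4.1.** *Let $\sigma$ be ReLU. For all $L\ge1$ and $0<\varepsilon\le1$,*

$$\frac12\Big(\frac{L}{100\,\varepsilon^2}\Big)^L\le N_{\rm soft}(\varepsilon)\le2\Big\lceil\frac{4L}{\varepsilon^2}\Big\rceil^L.$$

*The upper bound holds for every 1-Lipschitz $\sigma$ and uses simple trees. If $\varepsilon\le1/(16\sqrt L)$, there is a normalized ReLU instance on which every softmax tree of error at most $\varepsilon$ uses at least $\frac14(L/(100\varepsilon^2))^L$ distinct experts.*

Thus the required fanout is of order $L/\varepsilon^2$, and no irregular tree saves more than a constant factor per layer. In the hard instance, each expert measures how far its children's average is from the dense value. One coordinate accumulates these nonnegative measurements up to the root.

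### 4.2 Softmax Gates with Smooth Activations

For $1<p\le2$, we say that $\sigma$ has *order $p$* if: 1. $\sigma'$ exists, is bounded, and is $(p-1)$-Hölder; 2. at some $t_0$ with $\sigma'(t_0)\ne0$, there is $\kappa>0$ such that

$$|\sigma(t_0+t)+\sigma(t_0-t)-2\sigma(t_0)|\ge\kappa|t|^p\quad\text{for all small }t.$$

Every non-affine $C^2$ function with bounded first and second derivatives has order 2, since $\sigma'$ is nonzero somewhere on an interval where $\sigma''\neq0$. The function $t+|t|^p/(1+|t|^p)$ has order $p$.

**Theorem 4.2.** *Fix $L\ge1$ and an activation $\sigma$ of order $p\in(1,2]$. As $\varepsilon\to0$,*

$$N_{\rm soft}(\varepsilon)=\Theta\big(\varepsilon^{-2-\frac{2(L-1)}{2p-1}}\big),$$

*with constants depending only on $L$ and $\sigma$. The upper bound uses simple trees. The lower bound also holds for the number of distinct experts.*

The exponent has a simple explanation. With $k$ children, an ideal router can reduce the error to about $1/k$ in each direction, but it cannot remove it from $k$ directions at once. The activation converts this into a bias of $k^{-p}$ in each of $k$ coordinates, which has norm $k^{1/2-p}$. So the root needs $\varepsilon^{-2}$ children, and each lower layer multiplies the size by $\varepsilon^{-2/(2p-1)}$.

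For $L=2,3,4$, the optimal exponents for GELU are $8/3,\ 10/3,\ 4$. Independent sampling gives $3,4,5$, and ReLU requires $4,6,8$.

### 4.3 Signed Gates

The lower bounds above exploit nonnegative gates. Could a more general gating function cancel the bias? With ReLU, it cannot do so on the trees that S'MoRE uses.

**Theorem 4.3.** *Let $\sigma$ be ReLU and fix $L\ge1$. Then $N_{\rm coh}(\varepsilon)=\Theta(\varepsilon^{-2L})$ as $\varepsilon\to0$. In particular, the lower bound holds for simple trees with arbitrary real gates. It is attained by instances with $O(\varepsilon^{-2})$ experts per layer and uniform dense gates.*

**Proposition 4.4.** *For fixed $L$ and Lipschitz $\sigma$, $N_{\rm any}(\varepsilon)=O(\varepsilon^{-2}\log^{2L-2}(1/\varepsilon))$ as $\varepsilon\to0$.*

For ReLU, neither negative gates nor repeated experts lower the exponent on their own. Together they lower it from $2L$ to 2. The useful operation is to evaluate one expert on a fine subtree and on a coarse subtree, and to subtract the results.

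## 5 Conclusion

Under softmax gates, the worst-case cost of emulating a normalized dense S'MoRE is exponential in depth, and we have determined its exponent for ReLU and for every activation of order $p$. The results suggest two design choices: smooth activations, and routers that may contrast two copies of one expert.

These are approximation results for a fixed token. The construction in Theorem 4.2 uses the dense embeddings, and we do not claim that a trained router finds it. Theorem 4.3 counts activations rather than distinct experts. The exponent for smooth activations with coherent signed gates remains open.

## Appendix A Proofs

### A.1 Tools

**Random paths.** Let $a_u(n)$ be the total gate of the children of $u$ that carry expert $n$. In a softmax tree, draw a path $u_L,\dots,u_0$ from the root, choosing each child with probability equal to its gate. Put $P_\ell=a_{u_\ell}(n(u_{\ell-1}))$ for $1\le\ell\le L$. For $\gamma>0$,

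$$\mathbb E[P_\ell^\gamma\mid u_\ell]=\sum_n a_{u_\ell}(n)^{1+\gamma}.\tag{2}$$

**Lemma A.1.** *If $\prod_\ell P_\ell\le\lambda$ on an event $\mathcal E$, then the expert sequence $(n(u_{L-1}),\dots,n(u_0))$ takes at least $\Pr(\mathcal E)/\lambda$ values on $\mathcal E$.*

*Proof.* Fix an expert sequence. A path of positive probability with this sequence has probability $\prod_\ell P_\ell\cdot\prod_\ell(\alpha_{u_{\ell-1}}/P_\ell)$. The second product is the probability of that path under a walk that chooses only among children carrying the prescribed expert. These products sum to at most one. Hence each sequence contributes at most $\lambda$ to $\Pr(\mathcal E)$. ∎

**Balanced sampling.** We use the Gram–Schmidt Walk design with robustness parameter $1/2$ (Harshaw et al., 2024). Given vectors $w_1,\dots,w_j$ of norm at most $R$, it produces a random $z\in\{\pm1\}^j$ with

$$\mathbb Ez=0,\qquad \operatorname{Cov}(z)\preceq2I,\qquad \operatorname{Cov}\Big(\sum_i z_iw_i\Big)\preceq2R^2I.\tag{3}$$

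**Lemma A.2.** *Let a finitely supported distribution on the unit ball have mean zero. For every integer $q\ge1$, there is a random list of $q$ points of its support whose average $\xi$ satisfies*

$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top\preceq4I/q^2,\qquad\mathbb E\|\xi\|^2\le5/q.$$

*Proof.* Start with $2^Jq\ge q^2$ independent samples. Their average has covariance of trace at most $1/q^2$.

Given a list $Y_1,\dots,Y_{2j}$, apply (3) to $w_i=Y_{2i-1}-Y_{2i}$ with $R=2$. Keep $Y_{2i-1}$ if $z_i=1$, and keep $Y_{2i}$ otherwise. The average changes by $\frac1{2j}\sum_i z_iw_i$. Conditionally on the past, this increment has mean zero and covariance at most $2I/j^2$. Its second moment is at most $2\sum_i\|w_i\|^2/(4j^2)\le2/j$.

Halve $J$ times. The increments are uncorrelated, so summing over $j=q,2q,4q,\dots$ gives the bounds. ∎

**Measuring a norm with ReLU.** For a finite index set $\Sigma$, define $H:\mathbb R^\Sigma\to\mathbb R^{\{\pm1\}^\Sigma}$ by $(H\xi)_\theta=2^{-|\Sigma|/2}\langle\theta,\xi\rangle$. This is an isometry. Throughout, $h$ denotes the unit vector with equal positive entries in the relevant dimension. For uniform $\theta$, Khintchine's inequality $\mathbb E|\langle\theta,\xi\rangle|\ge\|\xi\|/\sqrt2$ (Szarek, 1976) gives

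$$\langle h,\mathrm{ReLU}(H\xi)\rangle=\tfrac12\mathbb E|\langle\theta,\xi\rangle|\ge\|\xi\|/\sqrt8.\tag{4}$$

### A.2 Proof of Theorem 4.1

**Upper bound.** Let $k=\lceil4L/\varepsilon^2\rceil$. We show that every dense node $u$ at level $\ell$ has a simple softmax subtree of fanout at most $k$ with $\|x_u-\bar x_u\|^2\le4\ell/k$. This is trivial at level 0.

For $\ell\ge1$, equip each child with such a subtree. Then $\|y_v-\bar y_v\|\le e$, where $e^2=4(\ell-1)/k\le1$. Draw $k$ children independently from $\pi$, merge duplicates, and use the empirical frequencies as gates. The bias has norm at most $e$. One draw has variance at most $\sum_v\pi_v\|y_v-\bar x_u\|^2\le(1+e)^2\le4$. Hence $\mathbb E\|x_u-\bar x_u\|^2\le e^2+4/k$, and some outcome completes the induction. The final size is at most $k+\dots+k^L\le2k^L$.

**Hard instance.** Let $k=\lceil L/\varepsilon^2\rceil$. The experts at level $\ell$ are the strings in $[k]^{L-\ell}$, and the root carries the empty string. Write $n^-$ for $n$ without its last symbol. A dense node with string $n$ gives gate $1/k$ to each extension $nj$ and gate zero to all other experts.

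Let $\Sigma$ be the set of strings of length at most $L$. Define *tags* and their dense averages by

$$t_n=(e_n+e_{n^-})/\sqrt2\in\mathbb R^\Sigma,\qquad\bar t_n=\frac1k\sum_jt_{nj}.$$

Each embedding has three blocks: tag, test, and a scalar carry. For a node $u$ above level 0, put $\xi_u=x_u^{\rm tag}-\bar t_{n(u)}$. Let $g_0=0$ and $g_\ell=(0,h,\sqrt{\ell-1})/\sqrt\ell$ for $\ell\ge1$. Level-0 experts output $(t_n,0,0)$. At level $\ell\ge1$, take

$$b_\ell^n=(t_n,-H\bar t_n,0),\qquad W_\ell x=(0,Hx^{\rm tag},\langle g_{\ell-1},x\rangle).$$

Since $g_{\ell-1}$ has zero tag block and norm at most one, $\|W_\ell\|\le1$. In the dense tree every $\xi_u$ vanishes, so $\bar y_v=(t_{n(v)},0,0)$. As $\|t_{nj}-\bar t_n\|\le1$, the instance is normalized.

**Accumulating the errors.** Consider a softmax tree of error at most $\varepsilon$. For a non-root node $u$ at level $\ell$, set $S_u=\sqrt\ell\,\langle g_\ell,y_u\rangle$. Then $S_u=0$ at level 0. By induction, all $S_u$ are nonnegative, and for $\ell\ge1$,

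$$S_u=\langle h,\mathrm{ReLU}(H\xi_u)\rangle+\sum_{v\in\mathcal N(u)}\alpha_vS_v.$$

Let $G=\langle g_{L-1},x_{\rm root}\rangle$. The error bound gives $\|\xi_{\rm root}\|^2+G^2\le\varepsilon^2$. Unrolling the recursion and using (4) and Cauchy–Schwarz,

$$\mathbb E\sum_{\ell=1}^L\|\xi_{u_\ell}\|\le\|\xi_{\rm root}\|+\sqrt{8(L-1)}\,G\le\sqrt{8L}\,\varepsilon.\tag{5}$$

**Counting.** Let $\mu_u$ be the total gate of the children of $u$ whose strings do not extend $n(u)$. On strings one symbol longer than $n(u)$, the vector $\sqrt2\,\xi_u$ equals $a_u$ minus the dense gate vector. Its coordinate at $n(u)$ equals $-\mu_u$. Therefore

$$\|a_u\|\le\sqrt2\|\xi_u\|+k^{-1/2},\qquad\mu_u\le\sqrt2\|\xi_u\|.$$

By (2), Jensen's inequality and (5),

$$\mathbb E\sum_\ell\sqrt{P_\ell}\le\mathbb E\sum_\ell\|a_{u_\ell}\|\le4\sqrt L\,\varepsilon+L/\sqrt k\le5\sqrt L\,\varepsilon.$$

With probability at least $1/2$, we have $\sum_\ell\sqrt{P_\ell}\le10\sqrt L\,\varepsilon$. The AM–GM inequality then gives $\prod_\ell P_\ell\le(100\varepsilon^2/L)^L$. Distinct expert sequences end at distinct leaves, so Lemma A.1 proves the size bound.

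Call a path *faithful* if each string on it extends the preceding one. A path is unfaithful with probability at most $\mathbb E\sum_\ell\mu_{u_\ell}\le4\sqrt L\,\varepsilon$. This is at most $1/4$ when $\varepsilon\le1/(16\sqrt L)$. On a faithful path, the last expert determines the whole sequence. Applying Lemma A.1 to the intersection of the two events proves the bound on distinct experts. ∎

### A.3 Proof of Theorem 4.2

Here $C$ denotes constants depending only on $L$ and $\sigma$. Let $\Lambda\ge1$ bound both $|\sigma'|$ and its Hölder constant.

**Upper bound: construction.** Fix an integer $k\ge1$ and put $\eta=k^{1/2-p}$. To expand a dense node $u$ above level 0 with an integer *multiplicity* $m\ge1$:

1. Draw $mk$ children by Lemma A.2, applied to the vectors $\bar y_v-\bar x_u$ with probabilities $\pi_v$.
2. If child $v$ is drawn $m_v>0$ times, keep it once, with gate $\alpha_v=m_v/(mk)$.
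3. Expand the kept children independently, with multiplicities $m_v$.

The result is a simple softmax tree. Total multiplicity grows by a factor $k$ per level, so expanding the root with multiplicity $m$ gives size at most $Lmk^L$.

**Upper bound: analysis.** We prove by induction on the level that a non-root node of multiplicity $m$ has output error $\Delta=y-\bar y$ satisfying

$$\|\mathbb E\Delta\|\le C\eta,\qquad\mathbb E\|\Delta\|^2\le C\Big(\eta^2+\frac1{mk}\Big).\tag{6}$$

At level 0, $\Delta=0$. For a higher node $u$, write $x_u-\bar x_u=\xi+\zeta$, where

$$\xi=\sum_v\alpha_v\bar y_v-\bar x_u,\qquad\zeta=\sum_v\alpha_v\Delta_v.$$

Given the multiplicities, the $\Delta_v$ are independent and satisfy (6). Since $\sum_v\alpha_v^2/(m_vk)=1/(mk^2)$, separating mean and variance yields

$$\|\mathbb E\zeta\|\le C\eta,\qquad\mathbb E\|\zeta\|^2\le C\Big(\eta^2+\frac1{mk^2}\Big).\tag{7}$$

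Together with Lemma A.2, this gives

$$\mathbb E\|x_u-\bar x_u\|^2\le C\Big(\eta^2+\frac1{mk}\Big),\tag{8}$$

also when $u$ is the root. For non-root $u$, the second part of (6) follows because $\sigma$ is Lipschitz.

For the first part, let $W$ be the layer's matrix and $z$ the dense pre-activation at $u$. Taylor's formula gives

$$\Delta_u=\sigma'(z)\odot W(\xi+\zeta)+\phi,\qquad|\phi_j|\le2\Lambda\big(|(W\xi)_j|^p+|(W\zeta)_j|^p\big).$$

The mean of the linear term has norm at most $C\eta$, by $\mathbb E\xi=0$ and (7). Put $\nu_j=\mathbb E(W\xi)_j^2$. Lemma A.2 and $\|W\|\le1$ give $\nu_j\le4/k^2$ and $\sum_j\nu_j\le5/k$. Hence

$$\sum_j\big(\mathbb E|(W\xi)_j|^p\big)^2\le\sum_j\nu_j^p\le(4/k^2)^{p-1}\cdot\frac5k\le20\eta^2.$$

The vector $(|(W\zeta)_j|^p)_j$ has norm at most $\|\zeta\|^p$. By (7), $\mathbb E\|\zeta\|^p\le C(\eta^p+k^{-p})\le C\eta$. Thus $\|\mathbb E\phi\|\le C\eta$, which proves (6).

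Finally, take $k=\lceil(C'/\varepsilon)^{2/(2p-1)}\rceil$ and root multiplicity $m=\lceil(C'/\varepsilon)^2/k\rceil$, for a large constant $C'$. By (8), some outcome has error at most $\varepsilon$. Since $mk=O(\varepsilon^{-2})$, its size is $O(\varepsilon^{-2}k^{L-1})$.

**Lower bound: normalizing the activation.** For signs $\iota_1,\iota_2$, let $\tilde\sigma(t)=\iota_1(\sigma(t_0+\iota_2t)-\sigma(t_0))$. A $\tilde\sigma$-model with parameters $(\tilde b,\tilde W)$ corresponds to the $\sigma$-model

$$W=\iota_1\iota_2\tilde W,\qquad b=t_0\mathbf 1+\iota_2\tilde b-\sigma(t_0)W\mathbf 1,$$

with $W=0$ at level 0. On every softmax tree, the outputs are related by $y=\sigma(t_0)\mathbf 1+\iota_1\tilde y$, because gates sum to one. This preserves errors and normalization.

By continuity, the second difference at $t_0$ has constant sign for small $t\ne0$. Choosing the signs suitably, we may therefore assume that $\sigma(0)=0$ and that, for some $r,\kappa\in(0,1]$,

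$$\sigma(t)\ge\kappa t,\qquad\sigma(t)+\sigma(-t)\ge\kappa t^p\qquad(0\le t\le r).\tag{9}$$

Put $\rho=\kappa r/2$. The function $\sigma$ attains every value in $[0,\rho]$.

**Lower bound: hard instance.** Let $K=\lceil\varepsilon^{-2}\rceil$ and $k=\lceil\varepsilon^{-2/(2p-1)}\rceil$. The experts at level $\ell$ are the strings in $[K]\times[k]^{L-1-\ell}$. Dense gates are uniform on extensions, as in A.2. Give the strings distinct codewords $w(n)\in\{0,1\}^D$, where $D=O(\log k)$. For small $\varepsilon$, we have $D\le k$.

Top-level experts have tags $t_n=\rho e_n\in\mathbb R^K$. Lower experts have tags

$$t_{nj}=\rho\big(e_j,\ w(n)/\sqrt D\big)\in\mathbb R^{k+D}.$$

Define $\bar t_n$ as the average tag of the extensions of $n$, and define $\xi_u$, $\mu_u$ and faithful paths as in A.2. Level-0 experts output their tag, with zero test and carry blocks. A non-root node $u$ above level 0 outputs

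$$y_u=\Big(t_{n(u)},\ \ \big(\sigma(\xi_u/2),\sigma(-\xi_u/2)\big),\ \ \sigma\Big(\frac1{2\Lambda}\sum_{v\in\mathcal N(u)}\alpha_vS_v\Big)\Big),$$

where $S_v=\langle h,y_v^{\rm test}\rangle+y_v^{\rm carry}$. This has the form (1). The biases produce the tag and subtract $\bar t_n$, and the shared matrix satisfies $\|Wx\|^2\le\frac12\|x\|^2$. All dense test and carry blocks vanish, and $\|t_{nj}-\bar t_n\|\le\rho$. So the instance is normalized.

**Lower bound: analysis.** Consider a softmax tree of error at most $\varepsilon$. At non-root nodes above level 0, $\|\xi_u\|_\infty\le\rho$ and $\|\xi_u\|\le2\sqrt2\rho$. The test block has at most $4k$ coordinates, so (9) and the Lipschitz bound give

$$\frac{\kappa}{8\sqrt k}\|\xi_u\|_p^p\le\langle h,y_u^{\rm test}\rangle\le2\Lambda\rho.$$

By induction, $0\le S_u\le4\Lambda\rho$, and the argument of the carry lies in $[0,2\rho]\subseteq[0,r]$. Applying (9) to the carry,

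$$S_u\ge\frac{\kappa}{8\sqrt k}\|\xi_u\|_p^p+\frac\kappa{2\Lambda}\sum_{v\in\mathcal N(u)}\alpha_vS_v.$$

At the root, $\sum_v\alpha_vS_v\le\sqrt2\,\varepsilon$. Unrolling gives

$$\mathbb E\sum_{\ell=1}^{L-1}\|\xi_{u_\ell}\|_p^p\le C\varepsilon\sqrt k\le Ck^{1-p}.\tag{10}$$

Let $\tilde a_u(j)$ be the total gate of the children of $u$ whose strings end in $j$. The first $k$ coordinates of $\xi_u$ equal $\rho(\tilde a_u-\mathbf 1/k)$. Hence

$$\sum_na_u(n)^p\le\|\tilde a_u\|_p^p\le2\big(\rho^{-p}\|\xi_u\|_p^p+k^{1-p}\big).$$

By (2) and (10), $\mathbb EP_\ell^{p-1}\le Ck^{1-p}$ for $\ell<L$. At the root, the tag error gives $\mathbb EP_L=\|a_{\rm root}\|^2\le\varepsilon^2/\rho^2+1/K\le C/K$. Markov's inequality and a union bound show that, with probability at least $3/4$,

$$\prod_\ell P_\ell\le\frac{C}{Kk^{L-1}}.$$

It remains to check faithfulness. Every child of the root is an extension of the empty string. For a lower node $u$, the codeword $w(n(u))$ is a vertex of the cube, so deviations from it cannot cancel in any coordinate. The last $D$ coordinates of $\xi_u$ therefore have $\ell_1$ norm at least $\rho\mu_u/\sqrt D$. This gives $\mu_u\le D^{3/2}\|\xi_u\|_p/\rho$. By (10), a path is unfaithful with probability at most $CD^{3/2}k^{(1-p)/p}$, which tends to zero because $p>1$.

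For small $\varepsilon$, Lemma A.1 now yields $\Omega(Kk^{L-1})$ distinct level-0 experts. ∎

### A.4 Proof of Theorem 4.3

The upper bound follows from Theorem 4.1. For the lower bound, we clip the error measurements so that a small negative gate cannot cancel much.

**Hard instance.** Let $k=\lfloor(2\cdot384^L\varepsilon)^{-2}\rfloor\ge1$ and $\delta=k^{-1/2}$. Every pool is $[k]$, and all dense gates equal $1/k$. Use $H$ with $\Sigma=[k]$. Embeddings have five blocks, the first being the tag. Let $g=\frac12(0,h,-h,1,-1)$, which is a unit vector.

Level-0 experts output $(e_n,0,0,0,0)$. For a node $u$ above level 0, put $\xi_u=x_u^{\rm tag}-\mathbf 1/k=a_u-\mathbf 1/k$ and $z_u=\langle g,x_u\rangle$. If $u$ is not the root, it outputs

$$y_u=\mathrm{ReLU}\Big(e_{n(u)},\ \frac{H\xi_u}2,\ \frac{H\xi_u-\delta h}2,\ \frac{z_u}2,\ \frac{z_u-\delta}2\Big).$$

This has the form (1) with $\|Wx\|^2\le\frac12\|x\|^2$. The dense outputs are $(e_n,0,0,0,0)$, so the instance is normalized.

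Write $[t]=\min\{1,\max\{0,t\}\}$. Set $Q_u=0$ at level 0, and otherwise

$$Q_u=\mathbb E_\theta\big[\langle\theta,\xi_u\rangle/\delta\big]+[z_u/\delta]\in[0,2].$$

For non-root nodes, $\langle g,y_u\rangle=\delta Q_u/4$. Consequently $z_u/\delta=\frac14\sum_{v\in\mathcal N(u)}\alpha_vQ_v$.

**Claim.** *In a coherent tree, if $u$ is above level 0 and $Q_u\le\tau\le1/384$, then $u$ has at least $k/2$ children $v$ with $Q_v\le384\tau$.*

Let $Z=\langle\theta,\xi_u\rangle$. Since $\mathbb EZ^4\le3\|\xi_u\|^4$, the Paley–Zygmund inequality and symmetry give $\Pr(Z\ge\|\xi_u\|/2)\ge3/32$. Thus

$$\tau\ge\tfrac3{32}\min\{1,\|\xi_u\|/(2\delta)\}.$$

As $\tau<3/32$, it follows that $\|\xi_u\|_1\le\|\xi_u\|/\delta\le22\tau$. Also, $[z_u/\delta]\le\tau<1$ implies $\sum_v\alpha_vQ_v\le4\tau$.

By coherence, this last sum equals $\sum_na_u(n)\bar Q_n$. Here $\bar Q_n\in[0,2]$ is a convex combination of the values $Q_v$ over children carrying $n$, and terms with $a_u(n)=0$ are omitted. The negative entries of $a_u$ have total magnitude at most $22\tau$, so they contribute at least $-44\tau$.

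Let $I=\{n:a_u(n)\ge1/(2k)\}$. Then

$$k-|I|\le44\tau k\le k/4,\qquad\frac1{2k}\sum_{n\in I}\bar Q_n\le48\tau.$$

At most $k/4$ members of $I$ have $\bar Q_n>384\tau$. Each remaining member supplies a child as required, which proves the claim.

If the tree has error at most $\varepsilon$, then $\|\xi_{\rm root}\|\le\varepsilon$ and $|z_{\rm root}|\le\varepsilon$. So $Q_{\rm root}\le2\varepsilon/\delta\le384^{-L}$. Applying the claim at levels $L,\dots,1$ produces at least $(k/2)^L=\Omega(\varepsilon^{-2L})$ leaves. ∎

### A.5 Proof of Proposition 4.4

We show that every dense node $u$ at level $\ell\ge1$ has, for each integer $j\ge0$, a subtree with

$$\|x_u-\bar x_u\|^2\le2^{-j}\qquad\text{and size at most}\qquad C_\ell\,2^j(j+2)^{2\ell-2},$$

where $C_\ell$ depends only on $\ell$ and $\sigma$. At level 1, some outcome of $2^j$ independent draws suffices.

Let $u$ be at level $\ell+1$. By induction, each child $v$ has subtrees whose outputs satisfy $\|y_v^{(i)}-\bar y_v\|^2\le2^{-i}$. Each has size $O(2^i(i+2)^{2\ell-2})$, with the Lipschitz constant absorbed into the $O(\cdot)$. For $v\sim\pi$, put

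$$Z_0=y_v^{(0)},\qquad Z_i=y_v^{(i)}-y_v^{(i-1)}\quad(i\ge1).$$

The variance of $Z_i$ is at most $6\cdot2^{-i}$. For $0\le i\le j+1$, average $M_i=12(j+2)2^{j-i}$ independent copies of $Z_i$, and add these averages. This is a routing tree: a copy of $Z_i$ with $i\ge1$ consists of two children carrying the same expert, with gates $\pm1/M_i$.

The means telescope, so the squared bias is at most $2^{-j-1}$. The variance is at most $\sum_i6\cdot2^{-i}/M_i=2^{-j-1}$. Some outcome therefore has squared error at most $2^{-j}$. Its size is

$$O\Big(\sum_{i=0}^{j+1}M_i\,2^i(i+2)^{2\ell-2}\Big)=O\big(2^j(j+2)^{2\ell}\big).$$

Taking $j=\lceil2\log_2(1/\varepsilon)\rceil$ at the root completes the proof. ∎
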